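# THE MINIMAX INITIAL SAMPLE SIZE WHEN COVERAGE, LIKE COST, IS AVERAGED OVER THE PRIOR

Claude

*Autonomous unpublished manuscript*

If the variance of a normal distribution were known to be $\sigma_0^2$, an interval of width $2h$ and confidence $1-\alpha$ for the mean would take $\eta_0=c^2\sigma_0^2/h^2$ observations, where $\Phi(c)=1-\alpha/2$. When $\sigma_0^2$ is only the prior mean of the variance, Lee and Woodroofe showed that the minimax two-stage procedure has an initial sample size and an excess cost of order $\sqrt{\eta_0}$. They average the cost over the prior, but require coverage at each parameter value. Here the coverage is averaged too, and must be at least $1-\alpha$ for every prior with the given mean. At the usual levels the minimax initial sample size is then asymptotic to $\alpha\eta_0/[c\varphi(c)]$, and the excess has a finite limit. For $\alpha=.05$ the limit is $1.76$ observations, against $0.77$ for the best sequential procedure. If another prior moment is specified, the initial sample size has order $\eta_0$, $\eta_0^{2/3}$ or $\eta_0^{1/2}$, according as the exponent is above, at, or below a critical value. Sharp constants are found in each case.

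*Key words and Phrases:* Average coverage; fixed-width interval; moment class of priors; two-stage sampling.

*AMS Classification:* 62L12, 62C20.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent $N(\mu,\sigma^2)$ variables, with both parameters unknown, and suppose that an interval of width $2h$ and confidence $1-\alpha$ is wanted for $\mu$. Write $\bar X_n$ and $S_n^2$ for the sample mean and variance, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Let $\Phi(c)=1-\alpha/2$. No fixed sample size will serve for all $\sigma$, but Stein [14] showed that two stages will. An initial sample of size $m$ provides an estimate of $\eta=c^2\sigma^2/h^2$, and this determines the total sample size $T\ge m$.

Lee and Woodroofe [8] asked how $m$ should be chosen when all that is known about the prior $\xi$ is

$$\int\sigma^2\,d\xi=\sigma_0^2. \tag{1}$$

Let $\eta_0=c^2\sigma_0^2/h^2$ and $B=(1+c^2)/2$. They proved that the least value of $\sup_\xi E_\xi(T)$ is

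$$\eta_0+2\sqrt{B\eta_0}+o(\sqrt{\eta_0}) \tag{2}$$

as $h\downarrow0$, and that it is attained with $m\sim\sqrt{B\eta_0}$.

That formulation relies on (1) for the cost and ignores it for the coverage. The question considered here is what happens if (1) is used for both, so that the center $\hat\mu$ of the interval must satisfy

$$P_\xi[|\hat\mu-\mu|>h]\le\alpha \tag{3}$$

for every prior for which (1) holds. This is weaker than Stein's guarantee, but it has a frequency interpretation. In any collection of experiments whose variances average to $\sigma_0^2$, the expected fraction of intervals that miss is at most $\alpha$. The benchmark is still $\eta_0$, because (1) allows $\sigma=\sigma_0$ with certainty.

Let $\kappa=\alpha/[c\varphi(c)]$, and suppose that $\kappa<1$, that is, $\alpha<.2338\ldots$. A special case of the main result is that the minimax procedure has

$$m\sim\kappa\eta_0,\qquad T\approx m+(1-\kappa)\frac{c^2S_m^2}{h^2}, \tag{4}$$

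and that (2) is replaced by

$$\eta_0+\frac{B(1-\kappa)^2}{\kappa}+o(1). \tag{5}$$

To see where $\kappa$ comes from, imagine taking $\lambda\eta_0+(1-\lambda)\eta$ observations. This costs $\eta_0$ under every prior in (1). As a function of $y=\sigma^2/\sigma_0^2$, the probability of a miss has value $\alpha$ and slope $\lambda c\varphi(c)$ at $y=1$, and (3) requires it to lie below its tangent there. The tangent is non-negative at $y=0$ only if $\lambda\le\kappa$. So $\kappa\eta_0$ is the most that such a rule can take before anything is known about $\sigma$.

In the example of [8], where $\alpha=.05$, $h=.1$ and $\sigma_0=1$, one has $\eta_0\approx384$ and $\kappa=.4365$. Formula (2) gives about $445$ observations, with $m=31$. Formula (5) gives about $386$, with $m=168$. A single sample satisfying (3) would need $663$. The price of (4) is that its coverage falls to about $.86$ when $\sigma$ is much larger than $\sigma_0$. The problem is therefore also solved with a floor on the coverage at each parameter value. Any fixed floor below $1-\alpha$ leaves the excess bounded.

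Early recommendations for $m$ are those of Seelbinder [12] and Moshman [9], and the restricted minimax approach begins with [17]. A bounded excess has been obtained by fully sequential sampling [13] and, for fixed $\sigma$, by three stages [6] or by two stages with a known positive lower bound for $\sigma$ [10]. No such lower bound is assumed here. Average coverage under a single prior is a familiar criterion for fixed sample sizes [1], [7], and classes of priors are used for sample size determination in [5]. Worst-case average coverage over a moment class is the basis of the empirical Bayes intervals of [2]. The figure $663$ comes from the sharp Chebyshev inequality for normal scale mixtures [4]. The two-stage and sequential problems under (3) do not seem to have been studied.

The results are stated in Section 2, for a general prior moment. Section 3 contains lemmas showing that (3) is nearly equivalent to a certain line lying above a certain curve by a margin of order $1/m$. The theorems are proved in Section 4.

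## 2. The Main Results

Let $G(u)=2[1-\Phi(\sqrt u)]$, and let $U$ be uniform on $(0,1)$ and independent of the data. Suppose that each event $\{T=n\}$ depends only on $U,S_2^2,\dots,S_n^2$. Since $\bar X_n$ is independent of these variables,

$$P_{\mu,\sigma}[|\bar X_T-\mu|>h]=E_\sigma\, G(h^2T/\sigma^2). \tag{6}$$

For $0<\beta<1$, define $c_\beta>0$ by $G(c_\beta^2)=\beta$, and let

$$B_\beta=\frac{1+c_\beta^2}{2},\qquad \kappa_\beta=\frac{\beta}{c_\beta\varphi(c_\beta)}=2\int_1^\infty e^{-c_\beta^2(t^2-1)/2}\,dt.$$

The subscript is omitted when $\beta=\alpha$. At $u=c_\beta^2$,

$$uG'(u)=-\beta/\kappa_\beta,\qquad uG''(u)=-B_\beta G'(u). \tag{7}$$

Thus $G$ is decreasing and convex. The integral shows that $\kappa_\beta$ increases from $0$ to $\infty$, with a positive derivative. It follows from (7) that $\log G(e^t)$ is concave in $t$, and comparison with a tangent gives

$$G(c^2z)\le\alpha z^{-1/\kappa},\qquad z>0. \tag{8}$$

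A *sequential procedure* $\delta$ consists of a finite stopping time $T\ge1$, which may use $U$, and an estimator $\hat\mu$ based on $U,X_1,\dots,X_T$. It is a *two-stage procedure* with initial sample size $m$ if $T\ge m$ is a function of $U,X_1,\dots,X_m$. No invariance is required.

Fix $\alpha$, $\sigma_0$ and $q>0$. Let $\Xi_q$ be the class of priors for $(\mu,\sigma)$ under which

$$y=(\sigma/\sigma_0)^{2q}$$

has mean one. Call $\delta$ *valid* if (3) holds for all $\xi\in\Xi_q$. Its *cost* is $N(\delta)=\sup_{\xi\in\Xi_q}E_\xi(T)$, and $V_h$ denotes the infimum of the costs of valid two-stage procedures.

Let $\hat y_n$ be the multiple of $S_n^{2q}$ that is unbiased for $y$. A *linear rule* is a two-stage procedure with

$$T^*=m+D\eta_0\hat y_m,\qquad T=\lfloor T^*+U\rfloor,\qquad \hat\mu=\bar X_T, \tag{9}$$

where $m\ge2$ and $D>0$. Its expected sample size is $m+D\eta_0$ for every $\xi\in\Xi_q$.

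Finally, let

$$\theta=\frac1q-\kappa,\qquad \gamma=\kappa\Big[1-\tfrac12\kappa(c^2-1)\Big].$$

Here $\gamma$ is the derivative of $\kappa_\beta$ with respect to $\log\beta$ at $\alpha$, so $\gamma>0$. If $\theta>1$, define $\alpha_*>\alpha$ by $\kappa_{\alpha_*}=1/q-1$. Otherwise let $\alpha_*=\alpha$. Put

$$w=\alpha/\alpha_*,\qquad \Lambda=w^{1-1/q}c_{\alpha_*}^2/c^2,\qquad B_*=B_{\alpha_*}.$$

**Theorem 2.1.** *The following hold as $h\downarrow0$.*

*i) If $\theta\le0$, then a single sample of size $\lceil\eta_0\rceil$ is valid, and $V_h\ge\eta_0$.*

*ii) If $0<\theta<1$, let $m_h=(1-\theta)\eta_0$. Then*
$$V_h-\eta_0\to\frac{q^2\theta^2B}{1-\theta}.$$

*iii) If $\theta=1$, let $m_h=(\gamma q^2B\eta_0^2)^{1/3}$. Then*
$$V_h-\eta_0\sim\frac32\Big(\frac{q^4B^2\eta_0}{\gamma}\Big)^{1/3}.$$

*iv) If $\theta>1$, let $m_h=q\sqrt{\Lambda B_*\eta_0/(1-w)}$. Then $\Lambda>1$ and*
$$V_h-\Lambda\eta_0\sim2q\sqrt{(1-w)\Lambda B_*\eta_0}.$$

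*In ii)–iv) the expansion is attained by valid linear rules with $m=\lceil m_h\rceil$, and any valid two-stage procedures that attain it have $m\sim m_h$.*

Relations (4) and (5) come from ii) with $q=1$. For $\alpha=.05$, case ii) covers $.696<q<2.291$, approximately. A prior mean for $\sigma$ itself falls under iv), with $\Lambda\approx1.73$.

The next theorem joins (5) to (2).

**Theorem 2.2.** *Let $q=1$ and $\kappa<1$, and let $\beta\in[\alpha,1)$ depend on $h$ in any way. Let $V_h(\beta)$ be the infimum of the costs of valid two-stage procedures that also satisfy $P_{\mu,\sigma}[|\hat\mu-\mu|>h]\le\beta$ for all $\mu$ and $\sigma$. Put*
$$\rho=\min\{\kappa,\,1-c_\beta^2/c^2\},\qquad m_h=\max\{\rho\eta_0,\sqrt{B\eta_0}\}.$$
*Then, as $h\downarrow0$,*
$$V_h(\beta)-\eta_0\sim\frac{B(1-\rho)^2\eta_0}{m_h}+m_h-\rho\eta_0, \tag{10}$$
*and this is attained by linear rules with $m\sim m_h$.*

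For $\beta=\alpha$ this recovers (2), within a larger class of procedures. For fixed $\beta>\alpha$ the excess tends to $B(1-\rho)^2/\rho$. With $\alpha=.05$, this is about $4.1$ for $\beta=.10$ and $26$ for $\beta=.06$.

**Theorem 2.3.** *If $0<\theta<1$, then the infimum of the costs of all valid sequential procedures is $\eta_0+q^2\theta^2B+o(1)$, and this is attained with three stages.*

So, for $q=1$ and $\alpha=.05$, all stages beyond the second together save just under one observation in the limit.

A slightly less efficient version of (4) can be given in closed form, with no randomization or approximation.

**Proposition 2.1.** *Let $q=1$, $\kappa<1$, $r=(1-\kappa)/\kappa$ and $m=\lceil\kappa\eta_0\rceil>2r+1$. Put*
$$d_m=\frac{m-1}{2}\bigg[\frac{\Gamma(\frac{m-1}2-r)}{\Gamma(\frac{m-1}2)}\bigg]^{1/r},\qquad T=m+\Big\lceil(1-\kappa)d_m\frac{c^2S_m^2}{h^2}\Big\rceil.$$
*Then $P_{\mu,\sigma}[|\bar X_T-\mu|>h]\le\alpha\sigma^2/\sigma_0^2$ for all $\mu$ and $\sigma$. The procedure is valid, and its cost is $\eta_0+O(1)$.*

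*Proof.* Let $W=S_m^2/\sigma^2$, so that $E(d_mW)^{-r}=1$. By the inequality of the arithmetic and geometric means,
$$h^2T/\sigma^2\ge c^2[\kappa/y+(1-\kappa)d_mW]\ge c^2y^{-\kappa}(d_mW)^{1-\kappa}.$$
By (6) and (8), the probability of a miss is at most $\alpha yE(d_mW)^{-r}=\alpha y$. The cost is at most $\eta_0+(1-\kappa)(d_m-1)\eta_0+2$, and $d_m=1+O(1/m)$ by Stirling's formula. ◇

In the example, it follows that $T=168+\lceil220\,S_{168}^2\rceil$ is valid, with cost at most $389$.

## 3. Preliminary Lemmas

For $0<y<1/\alpha$, let
$$L(y)=y^{1/q}c_{\alpha y}^2/c^2,\qquad\text{so that}\qquad G[c^2y^{-1/q}L(y)]=\alpha y.$$
Thus $\eta_0L(y)$ is the fixed sample size that misses with probability $\alpha y$ when the parameter is $y$. For $\theta>0$, put $y_*=1/w$ and
$$(A_*,D_*)=\begin{cases}(1-\theta,\theta),&\theta\le1,\\ (0,\Lambda),&\theta>1,\end{cases}\qquad Q(D)=\frac{q^2B_*(Dy_*)^2}{L(y_*)},\qquad Q=Q(D_*).$$
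Then $A_*+D_*=\Lambda$ and $L(y_*)=\Lambda y_*$. Also, $Q=q^2\theta^2B$ if $\theta\le1$, and $wQ=q^2\Lambda B_*$ if $\theta>1$.

**Lemma 3.1.** *If $\theta>0$, then $L(y)\le A_*+D_*y$, with equality only at $y_*$. Also, $L(1)=1$ and $L'(1)=\theta$. If $\theta=1$, then $L''(1)=-\gamma$. If $\theta>1$, then $\Lambda>1$.*

*Proof.* By (7), $yL'(y)/L(y)=1/q-\kappa_{\alpha y}$. This gives the derivatives at one, and shows that $\log L$ is strictly concave in $\log y$. If $\theta\le1$, it follows that $L(y)<y^\theta\le1-\theta+\theta y$ for $y\ne1$. If $\theta>1$, it follows that $L(y)/y$ has its unique maximum at $y_*>1$. ◇

Write $\hat y_n=yW_n$. The law of $W_n$ does not involve the parameters, and $EW_n=1$. By standard properties of the chi-squared distribution, $\operatorname{Var}(W_n)\sim2q^2/n$, $E|W_n-1|^3=O(n^{-3/2})$, and $P[|W_n-1|>\epsilon]$ is exponentially small for each $\epsilon>0$. For $A\ge0$ and $D>0$, let
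$$e_n(y)=E\,G\big[c^2y^{-1/q}(A+DyW_n)\big]. \tag{11}$$
If $A=m/\eta_0$, then $e_m(y)=E\,G(h^2T^*/\sigma^2)$ for the rule (9).

**Lemma 3.2.** *i) If $T^*\ge m$ is independent of $U$, where $m$ is a positive integer, and $T=\lfloor T^*+U\rfloor$, then $E\,G(kT)\le E\,G(kT^*)+1/(16m^2)$ for all $k>0$.*

*ii) The function $\log e_n(e^t)$ is concave in $t$.*

*iii) If $q=1$ and $e_n(y)\le\alpha'y$ for all $y\ge1$, then $\int e_n\,d\xi\le\alpha'$ for all $\xi\in\Xi_1$.*

*Proof.* Given $T^*$, the expectation of $G(kT)$ is the linear interpolant of $t\mapsto G(kt)$ between the integers adjacent to $T^*$. Since $u^2G''(u)=\frac12\sqrt u(1+u)\varphi(\sqrt u)\le\frac12$, the second derivative of this function is at most $1/(2m^2)$ for $t\ge m$. The interpolation error is at most one eighth of that, proving i).

For ii), the density $f$ of $\log W_n$ is log-concave, and
$$e_n(e^t)=\int G\big[c^2(Ae^{-t/q}+De^{t+z-t/q})\big]f(z)\,dz.$$
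The logarithm of the argument of $G$ is convex in $(t,z)$, and $\log G(e^s)$ is concave and decreasing in $s$. So the integrand is jointly log-concave. Prékopa's theorem [11] states that integrating a jointly log-concave function over one variable leaves a log-concave function of the other, and ii) follows.

If $q=1$, then $e_n$ is non-decreasing, so ii) gives $e_n(y)\le e_n(1)y^b$ for some $b\ge0$ and all $y$. If $b\le1$, then iii) follows from Jensen's inequality. If $b>1$, then $e_n(y)\le\alpha'y$ for $y\le1$ as well, and iii) follows by integration. ◇

**Lemma 3.3.** *Let $\theta>0$, and let $J$ be $(0,\infty)$ or $[y_*,\infty)$. Suppose that $n\to\infty$, $A\to A_0$ and $D\to D_0>0$, where $A_0+D_0y_*=L(y_*)$. Suppose also that, for some $\epsilon>0$ and all $y\in J$ in a fixed neighborhood of $y_*$,*
$$A+Dy\ge L(y)+\frac{Q(D_0)+\epsilon}{n}, \tag{12}$$
*and $A_0+D_0y>L(y)$ unless $y=y_*$. Then there is an $\epsilon'>0$ such that, for large $n$, $e_n(y)\le(\alpha-\epsilon'/n)y$ for all $y\in J$.*

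*Proof.* Let $u$ range over a compact subset of $(0,\infty)$, and let $0\le s\le1$. Expand $G[u(1-s+sW_n)]$ to second order about $W_n=1$. The remainder is at most a constant times $|W_n-1|^3$, by Taylor's theorem if $|W_n-1|\le\frac12$ and by the boundedness of $G$ otherwise. Taking expectations and using (7),
$$E\,G[u(1-s+sW_n)]=G\Big[u\Big(1-\frac{q^2s^2(1+u)/2+o(1)}{n}\Big)\Big] \tag{13}$$
uniformly in $u$ and $s$. Take $u=c^2y^{-1/q}(A+Dy)$ and $s=Dy/(A+Dy)$. Then
$$e_n(y)=G\Big[c^2y^{-1/q}\Big(A+Dy-\frac{g(y)+o(1)}{n}\Big)\Big]$$
uniformly near $y_*$, where $g$ is continuous and $g(y_*)=Q(D_0)$.

Let $I$ be a compact interval that is a neighborhood of $y_*$ relative to $J$, so small that the hypotheses hold on $I$ and $g\le Q(D_0)+\epsilon/2$ there. For $y\in I$ and large $n$,
$$e_n(y)\le G\Big[c^2y^{-1/q}\Big(L(y)+\frac{\epsilon}{3n}\Big)\Big]\le\Big(\alpha-\frac{\epsilon'}n\Big)y.$$
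The ratio $e_n(y)/y$ tends to $\alpha$ at $y_*$, and to a smaller limit at each endpoint of $I$ other than $y_*$. By Lemma 3.2 ii), for large $n$ it is smaller still beyond such an endpoint. ◇

The last two lemmas provide a converse for arbitrary procedures. The mean is removed by the classical device of a diffuse prior (see [15]). Fix $\zeta>0$, and let $P_y$ be the model in which $\sigma^{2q}=y\sigma_0^{2q}$ and $\mu\sim N(0,\sigma^2/\zeta)$. Put
$$T'=T+\zeta,\qquad \bar n(y)=E_y(T')/\eta_0,\qquad \bar e(y)=E_y\,G(h^2T'/\sigma^2).$$
Given $U,X_1,\dots,X_n$, the mean $\mu$ is normal with variance $\sigma^2/(n+\zeta)$. So any interval of width $2h$ misses it with conditional probability at least $G[h^2(n+\zeta)/\sigma^2]$. Summing over the events $\{T=n\}$, and then using Jensen's inequality,
$$P_y[|\hat\mu-\mu|>h]\ge\bar e(y)\ge G[c^2y^{-1/q}\bar n(y)]. \tag{14}$$

**Lemma 3.4.** *If $\delta$ is valid and has finite cost, then there are $A,D,a,b\ge0$ with $A+D=[N(\delta)+\zeta]/\eta_0$ and $a+b=\alpha$, for which*
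$$\bar n(y)\le A+Dy,\qquad \bar e(y)\le a+by,\qquad y>0. \tag{15}$$
*Moreover, $A+Dy\ge L(y)$ for $1\le y<1/\alpha$. If $\delta$ is a two-stage procedure, then $A\ge m/\eta_0$.*

*Proof.* Let $v=[N(\delta)+\zeta]/\eta_0$. Clearly $\bar n(1)\le v$. For $y<1<z$, the mixture of $P_y$ and $P_z$ in which the parameter has mean one comes from a prior in $\Xi_q$. Hence
$$\frac{\bar n(z)-v}{z-1}\le\frac{v-\bar n(y)}{1-y}.$$
Choose $D$ between the supremum of the left side and the infimum of the right side, and let $A=v-D$. Then $\bar n(y)\le A+Dy$ for all $y$. Letting $y\to\infty$ and $y\to0$ shows that $D\ge0$ and $A\ge\inf\bar n$. By (14), the same argument applies to $\bar e$, with $\alpha$ in place of $v$. Finally, $a+by\le\alpha y$ for $y\ge1$, so (14) gives $\bar n(y)\ge L(y)$ there. ◇

**Lemma 3.5.** *Consider a sequence of two-stage procedures satisfying (15) with non-negative coefficients, and a sequence of points $y_0>0$. The coefficients, $h$ and $\zeta$ may vary along the sequence. Put*
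$$\beta=a+by_0,\qquad s=\frac{Dy_0}{A+Dy_0},\qquad 1+\Delta=\frac{c^2(A+Dy_0)}{c_\beta^2\,y_0^{1/q}}.$$
*If $\beta\to\beta_0\in(0,1)$, $s\to s_0>0$ and $\Delta\to0$, then*
$$\liminf m\Delta\ge q^2s_0^2B_{\beta_0}.$$
*The same is true for sequential procedures if $m$ is replaced by $\eta_0(A+Dy_0)$.*

*Proof.* By (14) and (15), $\Delta\ge0$. For the $j$th procedure let $\tau=[\Delta+1/(jm)]^{1/2}$. Then $0<\tau\to0$ and $m\tau^2=m\Delta+o(1)$.

Write $E^x$ for $E_y$ with $y=y_0x^q$, so that $\sigma^2$ is proportional to $x$. Let $R=h^2T'/(c_\beta^2\sigma_0^2y_0^{1/q})$ and $r=by_0/\beta$. Then (15) gives
$$E^xR\le(1+\tau^2)(1-s+sx^q),\qquad E^xG(c_\beta^2R/x)\le\beta(1-r+rx^q).$$
Let
$$\psi(z)=\kappa_\beta\big[G(c_\beta^2z)/\beta-1\big]+z-1.$$
This is $K(z)-K(1)$ for the loss function $K$ of [16] and [8]. By (7), $\psi$ is convex, $\psi(1)=\psi'(1)=0$, and $\psi''(1)=B_\beta$. Hence
$$0\le E^x\psi(R/x)\le\kappa_\beta r(x^q-1)+\frac{E^xR}{x}-1\le F(x)+\tau^2\,\frac{1-s+sx^q}{x}, \tag{16}$$
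where $F(x)=\kappa_\beta r(x^q-1)+(1-s+sx^q)/x-1$.

Now $F(1)=0$, and $F''$ is bounded near one, uniformly along the sequence. Taking $x=1\pm\tau$ in (16) shows that
$$F'(1)=q\kappa_\beta r+qs-1=O(\tau).$$
Fix $0\le t\le1$ and $M\ge3$, and let $x=1+t\tau$. Below, $C$ denotes constants that do not depend on $j$, $t$ or $M$. It follows from (16) that
$$E^x\psi(R/x)\le(1+Ct)\tau^2$$
and
$$E^xR\ge x[1-\kappa_\beta r(x^q-1)]=1+qst\tau+O(\tau^2).$$
Let $Y_x=(R/x-1)/\tau$ and $Y=Y_1$, so that $Y=xY_x+t$. Since $E^1R\le1+\tau^2$,
$$E^xY-E^1Y\ge qs_0t+o(1). \tag{17}$$

Because $\psi$ grows only linearly, $Y$ must be truncated. Taylor's theorem for $|z|\le M$, and convexity for $|z|>M$, give
$$\psi(1+\tau z)\ge[\tfrac12B_{\beta_0}-o(1)]\,\tau^2|z|\min(|z|,M)$$
uniformly in $z>-1/\tau$. Therefore
$$E^x\big[|Y_x|\min(|Y_x|,M)\big]\le2/B_{\beta_0}+Ct+o(1). \tag{18}$$
Let $Z=\max\{-M,\min(Y,M)\}$. When $1\le x\le2$,
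$$|Z|\le x\min(|Y_x|,M)+t,\qquad |Y-Z|\le(2|Y_x|+1-M)^+\le\frac6M|Y_x|\min(|Y_x|,M).$$
Using (17), and (18) both at $t$ and at $0$,
$$E^xZ-E^1Z\ge qs_0t-\frac CM+o(1),\qquad E^xZ^2+E^1Z^2\le\frac4{B_{\beta_0}}+Ct+o(1). \tag{19}$$

These bounds are now compared through a two-point information inequality, in the manner of [3]. Let $f$ and $g$ be the densities of $(U,X_1,\dots,X_m)$ at $x$ and at $1$. By Schwarz's inequality and the elementary bound $(f-g)^2/(f+g)\le\frac12(f-g)\log(f/g)$,
$$(E^xZ-E^1Z)^2\le\tfrac12(E^xZ^2+E^1Z^2)\int(f-g)\log\frac fg. \tag{20}$$
Under $P_y$, a Gram–Schmidt transformation that does not involve $\sigma$ turns $X_1,X_2,\dots$ into independent $N(0,\sigma^2)$ variables with the same filtration. So the integral is $\frac12m(x+x^{-1}-2)\le\frac12mt^2\tau^2$. Substitute (19) into (20) with $t>0$, and let $j\to\infty$ and then $M\to\infty$. This gives
$$q^2s_0^2\le(1/B_{\beta_0}+Ct)\liminf m\tau^2,$$
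and the first assertion follows on letting $t\downarrow0$.

For a sequential procedure, let $f$ and $g$ be the densities of the data up to time $T$. By Wald's identity the integral in (20) is
$$\tfrac12E^x(T)\,(x-1-\log x)+\tfrac12E^1(T)\,(x^{-1}-1+\log x).$$
With $m=\eta_0(A+Dy_0)$, both expectations are at most $mx^q$. The integral is then at most $[\frac12+o(1)]mt^2\tau^2$, and the rest of the argument is unchanged. ◇

## 4. Proofs of the Main Results

Part i) of Theorem 2.1 is immediate. Lemma 3.4 with $y=1$ gives $N(\delta)+\zeta\ge\eta_0$ for every $\zeta>0$. By (8), a single sample of size $\lceil\eta_0\rceil$ misses with probability at most $\alpha y^{1/(q\kappa)}$, and this is concave in $y$ when $\theta\le0$. From now on $\theta>0$.

*The Upper Bound.* Let $m=\lceil m_h\rceil$ and $A=m/\eta_0$, and fix $\epsilon>0$. By (6) and Lemmas 3.1–3.3, the rule (9) is valid for small $h$ if $D\to D_*$ and (12) holds near $y_*$ with $n=m$. Indeed, its average probability of a miss is then at most $\alpha-\epsilon'/m+1/(16m^2)$.

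In cases ii) and iv), $d=A-A_*$ is $O(1/m)$. Let
$$D=D_*-wd+w(Q+2\epsilon)/m. \tag{21}$$
By Lemma 3.1,
$$A+Dy-L(y)\ge d(1-wy)+wy(Q+2\epsilon)/m,$$
so (12) holds in a fixed neighborhood of $y_*=1/w$. The cost is
$$\Lambda\eta_0+(1-w)d\eta_0+w(Q+2\epsilon)\eta_0/m.$$
In ii), $w=\Lambda=1$, and this is $\eta_0+(Q+2\epsilon)/(1-\theta)+o(1)$. In iv), $d\eta_0=m$, and both $(1-w)m$ and $wQ\eta_0/m$ are asymptotic to $q\sqrt{(1-w)\Lambda B_*\eta_0}$.

In case iii), write $v=A+D$, so that
$$A+Dy-L(y)=(v-1)y-A(y-1)+[y-L(y)]. \tag{22}$$
Choose $D$ so that
$$v-1=\frac{(1+\epsilon)A^2}{2\gamma}+\frac{Q+2\epsilon}{m}.$$
Near $y=1$, Lemma 3.1 gives $y-L(y)\ge\gamma(y-1)^2/(2+\epsilon)$. The last two terms of (22) then add to at least $-(1+\epsilon/2)A^2/(2\gamma)$, so (12) again holds in a fixed neighborhood. The cost exceeds $\eta_0$ by
$$[1+O(\epsilon)]\Big[\frac{m^2}{2\gamma\eta_0}+\frac{Q\eta_0}{m}\Big],$$
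and the second factor is asymptotic to $\frac32(Q^2\eta_0/\gamma)^{1/3}$. In each case, letting $\epsilon\downarrow0$ slowly with $h$ gives the upper bound.

*The Lower Bound.* Take any sequence $h\downarrow0$ and valid two-stage procedures. In view of the upper bound, it may be assumed that $\limsup N(\delta)/\eta_0\le\Lambda$. Apply Lemma 3.4 with $\zeta=1/\eta_0$, and let $v=A+D$, so that $N(\delta)=v\eta_0+o(1)$. By passing to subsequences, assume also that $(A,D)\to(A_0,D_0)$. Then $A_0+D_0\le\Lambda$, and $A_0+D_0y\ge L(y)$ for $1\le y<1/\alpha$.

If $\theta\le1$, it follows that $A_0+D_0=1$ and $D_0\ge L'(1)=\theta$. If $\theta>1$, then
$$\Lambda y_*\le A_0+D_0y_*\le\Lambda y_*-A_0(y_*-1),$$
so $A_0=0$ and $D_0=\Lambda$. In either case
$$A_0+D_0y_*=L(y_*),\qquad A_0\le A_*,\qquad D_0\ge D_*.$$

Let $y_0\ge1$ tend to $y_*$. By (14) and (15),
$$G[c^2y_0^{-1/q}(A+Dy_0)]\le a+by_0\le\alpha y_0,$$
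and both extremes tend to $\alpha_*$. So Lemma 3.5 applies, with $\beta_0=\alpha_*$ and $s_0=D_0y_*/L(y_*)$. Since $a+by_0\le\alpha y_0$, one has $A+Dy_0\ge(1+\Delta)L(y_0)$, and therefore
$$A+Dy_0\ge L(y_0)+\frac{Q(D_0)+o(1)}{m}, \tag{23}$$
where $Q(D_0)\ge Q$.

In case ii), take $y_0=1$. Then
$$(v-1)\eta_0\ge[Q+o(1)]\frac{\eta_0}{m},\qquad \frac m{\eta_0}\le A\le1-\theta+o(1).$$
In case iii), $A\to0$. Take $y_0=1+A/\gamma$. By (22), (23), Lemma 3.1 and the inequality $A\ge m/\eta_0$,
$$(v-1)\eta_0\ge[1+o(1)]\Big[\frac{m^2}{2\gamma\eta_0}+\frac{Q\eta_0}{m}\Big].$$
In case iv), take $y_0=y_*$ and multiply (23) by $w\eta_0$. This gives
$$(v-\Lambda)\eta_0\ge(1-w)m+[wQ+o(1)]\frac{\eta_0}{m}.$$

Let $t=m/m_h$. Up to factors $1+o(1)$, the three lower bounds are the excesses stated in the theorem multiplied by
$$\frac1t\quad(\text{with }t\le1+o(1)),\qquad \frac{t^2+2/t}{3},\qquad \frac{t+1/t}{2},$$
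respectively. Each multiplier is at least $1+o(1)$, and tends to one only if $t\to1$. This completes the proof of Theorem 2.1. ◇

*Proof of Theorem 2.2.* Here $\theta=1-\kappa$, $y_*=1$ and $Q(D)=BD^2$. It suffices to consider sequences along which $\rho\to\rho_0\in[0,\kappa]$. Put $Q_0=B(1-\rho_0)^2$.

For the upper bound, decrease $\beta$ if necessary so that $c_\beta^2=(1-\rho)c^2$. Use the linear rule with
$$m=\lfloor m_h-\sqrt{m_h}\rfloor,\qquad D=1-\rho+\frac{m_h-m}{\eta_0}+\frac{Q_0+\epsilon}{m}.$$
Its cost is $\eta_0+m_h-\rho\eta_0+(Q_0+\epsilon)\eta_0/m$, which yields (10) as $\epsilon\downarrow0$. Let $A=m/\eta_0$. Then $(A,D)\to(\rho_0,1-\rho_0)$ and, since $m_h\ge\rho\eta_0$,
$$A+Dy\ge1+\theta(y-1)+(Q_0+\epsilon)/m,\qquad y\ge1.$$
So Lemma 3.3 applies with $J=[1,\infty)$, and parts i) and iii) of Lemma 3.2 show that the rule is valid for small $h$.

To check the floor, observe that for all $y$, by (13),
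$$e_m(y)\le E\,G(c^2DW_m)=G\Big[c^2\Big(D-\frac{D(1+c^2D)/2+o(1)}{m}\Big)\Big].$$
If $\rho_0>0$, then $m(D-1+\rho)\to\infty$. If $\rho_0=0$, then $m(D-1+\rho)\ge B+\epsilon$, while $D(1+c^2D)/2\to B$. In both cases $e_m\le\beta-\epsilon'/m$ for some $\epsilon'>0$ and all small $h$. This leaves room for the rounding error.

For the lower bound, proceed as for Theorem 2.1, so that $A_0+D_0=1$ and $D_0\ge1-\kappa$. Now $\bar e\le\beta$ as well, and letting $y\to\infty$ in (14) gives $D\ge c_\beta^2/c^2$. Hence $D_0\ge1-\rho_0$, and (23) with $y_0=1$ gives
$$(v-1)\eta_0\ge[Q_0+o(1)]\frac{\eta_0}{m},\qquad \frac m{\eta_0}\le\rho_0+o(1). \tag{24}$$
This settles the case $\rho_0>0$.

If $\rho_0=0$, then $\beta\to\alpha$, $D\to1$, and eventually $c_\beta^2=(1-\rho)c^2$. Apply Lemma 3.5 again, with $a=\beta$, $b=0$ and $y_0=\eta_0^2$. Since $A/y_0=o(1/m)$, it gives $D\ge1-\rho+[B+o(1)]/m$. Adding $A\ge m/\eta_0$ and combining the result with (24),
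$$(v-1)\eta_0\ge(m-\rho\eta_0)^++[B+o(1)]\frac{\eta_0}{m}.$$
The function $(m-\rho\eta_0)^++B\eta_0/m$ is minimized at $m=m_h$, and (10) follows. ◇

*Proof of Theorem 2.3.* By the last assertion of Lemma 3.5, relation (23) holds for sequential procedures with $y_0=1$ and $m=v\eta_0\sim\eta_0$. Hence $N(\delta)\ge\eta_0+Q+o(1)$.

For the upper bound, fix $0<\epsilon<1/3$, and let
$$m=\lceil(1-\theta)\eta_0\rceil,\qquad n=m+\lceil(1-3\epsilon)\theta\eta_0\rceil,\qquad A=\frac m{\eta_0},\qquad D=1-A+\frac{Q+2\epsilon}{n}.$$
Let $H=\{\hat y_m>1-\epsilon\}$. Off $H$, use the linear rule (9). On $H$, bring the sample size to $n$ in a second stage, and let $T^*=\max\{n,\,m+D\eta_0\hat y_n\}$. In both cases $T=\lfloor T^*+U\rfloor$ and $\hat\mu=\bar X_T$.

Consider the cost first. Since $S_m/S_n$ is independent of $S_n$ and both estimators are unbiased, $\hat y_n=E(\hat y_m\mid S_n)$. Hence
$$E[(\hat y_n-\hat y_m)\mathbf 1_H]=-E[\operatorname{Cov}(\hat y_m,\mathbf 1_H\mid S_n)]\le0,$$
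because $\mathbf 1_H$ is a non-decreasing function of $\hat y_m$. For small $h$, the maximum in $T^*$ has an effect only if $H$ occurs and $\hat y_n<1-2\epsilon$. This implies $W_n/W_m<1-\epsilon$, an event whose probability is exponentially small and does not depend on $y$. So $E(T)\le m+D\eta_0y+o(1)$ uniformly, and the cost is at most
$$\eta_0+\frac{Q+2\epsilon}{1-3\epsilon\theta}+o(1).$$

It remains to check validity. Let $e^*(y)=E\,G(h^2T^*/\sigma^2)$. The calculation following (21), with $n$ in place of $m$, shows that $e_n(y)\le(\alpha-\epsilon'/n)y$ for all $y$. For $y\ge1-\epsilon/2$,
$$e^*(y)\le e_n(y)+P(H^c),$$
and the last term is exponentially small, uniformly in such $y$. For smaller $y$, use
$$e^*(y)\le E\,G\big[c^2y^{-1/q}(A+Dy\min\{W_m,W_n\})\big].$$
Near zero the right side is at most $G[c^2(1-\theta)y^{-1/q}]\le\alpha y/2$. On compact subsets of $(0,1)$ it converges uniformly to $G[c^2y^{-1/q}(1-\theta+\theta y)]$, which is less than $\alpha y$ by Lemma 3.1. Thus $e^*(y)\le(\alpha-\epsilon'/n)y+o(1/n)$ uniformly in $y>0$. By (6) and Lemma 3.2 i), the procedure is valid for small $h$. Since $\epsilon$ was arbitrary, the theorem follows. ◇
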